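# Common Solutions to Monotone Lipschitz Variational Inequalities: A Cauchy Sequence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Censor, Gibali, Reich and Sabach for the Common Solutions to Variational Inequalities Problem (CSVIP). The theorem concerns finitely many variational inequalities in Hilbert space which have monotone, Lipschitz continuous mappings and at least one common solution. We keep the algorithm and its parameter ranges unchanged, and show directly that the iterates form a Cauchy sequence. Beyond the basic properties of metric projections, the only tool is the multiplier rule for finitely many linear inequalities. Weak convergence, Minty's lemma and maximal monotonicity are not needed.

**Keywords:** Cauchy sequence · Extragradient method · Haugazeau's method · Hilbert space · Variational inequality

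2020 **MSC**: 47H05 · 47J20 · 47J25 · 49J40

## 1 Introduction

This paper concerns the *Common Solutions to Variational Inequalities Problem* (CSVIP) of Censor, Gibali, Reich and Sabach [4].

**Problem 1.1** *Consider nonempty, closed and convex subsets $K_1,\dots,K_N$ of a real Hilbert space $\mathcal H$ and mappings $A_1,\dots,A_N:\mathcal H\to2^{\mathcal H}$. Find $x^*\in\bigcap_{i=1}^NK_i$ for which there are $u_i^*\in A_i(x^*)$ with*

$$\langle u_i^*,s-x^*\rangle\ge0\quad\text{for all } s\in K_i,\ i=1,\dots,N. \tag{1.1}$$

The algorithm of [4] takes one extragradient step for each inequality and turns each step into a half-space. It then projects the starting point onto the intersection of these half-spaces with one further half-space. The main result there, [4, Theorem 3.6], assumes that the mappings are maximal monotone and Lipschitz continuous, that a common solution exists and that the parameters lie in suitable ranges. It asserts strong convergence to the common solution nearest to the starting point.

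Our goal is a simpler proof of this theorem. If the algorithm kept all its old half-spaces, it would project a fixed point onto a decreasing sequence of sets, and the iterates would be Cauchy by a one-line computation. The algorithm discards them. We observe that this does not matter, because *monotonicity forces the later iterates to satisfy each discarded constraint in the limit*. The same computation therefore applies. Once the iterates are known to converge strongly, continuity shows that their limit is a solution.

Subsection 1.1 compares this argument with earlier ones, and Section 2 proves two elementary facts. Section 3 contains the algorithm, the theorem and its proof. Three uses of the argument are noted in Section 4.

### 1.1 Relation with previous work

The following lines of work are the closest to ours.

1. The algorithm combines Korpelevich's extragradient step [12] with Haugazeau's projection scheme [8]; see also [2, 19]. Nadezhkina and Takahashi [15] used this combination for a single variational inequality. The proof in [4] shows that every weak accumulation point is a solution, by means of normal cones and Rockafellar's theorem on sums of maximal monotone mappings [18]. It then passes to strong convergence through the weak lower semicontinuity of the norm and the Kadec–Klee property. Hieu [9] treats parallel variants in the same way.

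2. The shortest earlier route known to us replaces Rockafellar's theorem by Minty's lemma [14], as Malitsky and Semenov [13] do for a related method. One still has to know that the solution set is closed and convex, extract weakly convergent subsequences, show that their limits are feasible and solve the problem, and then recover strong convergence. The abstract Haugazeau theorems [2, 5] take care of the last step, but they assume that weak accumulation points are solutions. None of these steps occurs in our proof.

3. The shrinking projection method of Takahashi, Takeuchi and Kubota [20] retains all its constraints. For a method of that kind, Bauschke, Chen and Wang [1, Lemma 1.2] give a Cauchy argument, which is the model for ours. Their argument needs nested sets, which the algorithm of [4] does not provide. Weak compactness has also been removed from proofs for other iterations by the methods of proof mining; see Ferreira, Leuştean and Pinto [7].

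4. Several of our steps are known, and we prove them to keep the paper self-contained. Claim 2.3 is a case of a result of Kenderov [10]. Claim 2.4 is the Karush–Kuhn–Tucker rule (see, e.g., [6]), whose use for aggregating constraints is familiar from bundle methods [11]. Claim 3.7 is the extragradient estimate with an arbitrary test point, as in Nemirovski [16]. Claim 3.8 collects the usual first estimates for Haugazeau's scheme.

The step which we believe to be new is Claim 3.9, where the Cauchy property is obtained without nested sets. Its use of monotonicity is in the spirit of Minty's method, but it compares two iterates with each other and needs no candidate for the limit.

## 2 Preliminaries

All limits of vectors are strong limits, except in Remark 3.11. If $K\subseteq\mathcal H$ is nonempty, closed and convex, then $P_K(x)$ denotes the point of $K$ nearest to $x$. The operator $P_K$ is nonexpansive, and $P_K(x)$ is the only point of $K$ satisfying

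$$\langle x-P_K(x),\,s-P_K(x)\rangle\le0\quad\text{for all } s\in K. \tag{2.1}$$

**Definition 2.1 (Monotone mappings)** *A mapping $A:\mathcal H\to2^{\mathcal H}$ is **monotone** if $\langle u-v,x-y\rangle\ge0$ whenever $u\in A(x)$ and $v\in A(y)$.*

**Definition 2.2 (Lipschitz continuous mappings)** *A mapping $A:\mathcal H\to2^{\mathcal H}$ is **Lipschitz continuous** with constant $L>0$ if its values are nonempty, closed, convex and bounded, and the Hausdorff distance between $A(x)$ and $A(y)$ is at most $L\|x-y\|$ for all $x,y\in\mathcal H$.*

This is the definition used in [4]. By projecting onto $A(y)$, we see that for each $u\in A(x)$ there is $v\in A(y)$ with $\|u-v\|\le L\|x-y\|$.

**Claim 2.3** *A monotone and Lipschitz continuous mapping $A:\mathcal H\to 2^{\mathcal H}$ is single-valued.*

**Proof.** Let $u,u'\in A(x)$, $h:=u'-u$ and $t:=1/(2L)$. Pick $v\in A(x+th)$ with $\|v-u\|\le\frac12\|h\|$. Monotonicity gives $\langle v-u',h\rangle\ge0$, so $\|h\|^2\le\langle v-u,h\rangle\le\frac12\|h\|^2$ and $h=0$. ■

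**Claim 2.4 (Multiplier rule)** *Let $f_j(s)=\langle g_j,s\rangle+\beta_j$, where $g_j\in\mathcal H$ and $\beta_j\in\mathbb R$ for $j=0,\dots,N$. Suppose that $Q:=\{s\in\mathcal H: f_j(s)\le0\text{ for all }j\}$ is nonempty, and let $p=P_Q(x)$. Then there are $\mu_0,\dots,\mu_N\ge0$ such that*

$$\langle x-p,s-p\rangle=\sum_{j=0}^N\mu_jf_j(s)\quad\text{for all } s\in\mathcal H. \tag{2.2}$$

**Proof.** Put $J:=\{j:f_j(p)=0\}$. The cone $G$ of nonnegative combinations of the vectors $g_j$, $j\in J$, is finitely generated and hence closed [17, Theorem 19.1]. Write $x-p=g+d$ with $g:=P_G(x-p)$. Testing (2.1) for $G$ at $0$ and at $g+g_j$ gives $\langle d,g\rangle\ge0$ and $\langle d,g_j\rangle\le0$ for $j\in J$. Thus $p+td\in Q$ for small $t>0$, and (2.1) for $Q$ gives $0\ge\langle x-p,d\rangle\ge\|d\|^2$. So $x-p\in G$. This yields (2.2), since $f_j(s)=\langle g_j,s-p\rangle$ for $j\in J$. ■

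## 3 The algorithm

We write $F$ for the solution set of Problem 1.1. The following is [4, Algorithm 3.1].

**Algorithm 3.1**

**Initialization:** *Take any $x^1\in\mathcal H$.*

**Iterative step:** *From $x^n$ compute, with $i$ running over $1,\dots,N$,*

$$\begin{cases}
y_i^n=P_{K_i}(x^n-\lambda_i^nu_i^n),\quad u_i^n\in A_i(x^n),\\
z_i^n=P_{K_i}(x^n-\lambda_i^nv_i^n),\quad v_i^n\in A_i(y_i^n),\quad \|u_i^n-v_i^n\|\le\alpha_i\|x^n-y_i^n\|,\\
C_i^n=\{s\in\mathcal H:\langle x^n-z_i^n,\,s-x^n-\gamma_i^n(z_i^n-x^n)\rangle\le0\},\\
C^n=\bigcap_{i=1}^NC_i^n,\\
W^n=\{s\in\mathcal H:\langle x^1-x^n,\,s-x^n\rangle\le0\},\\
x^{n+1}=P_{C^n\cap W^n}(x^1).
\end{cases} \tag{3.1}$$

The data and the parameters are subject to four conditions.

**Condition 3.2** *Each $A_i$ is monotone and Lipschitz continuous with constant $\alpha_i$.*

**Condition 3.3** *$F\ne\emptyset$.*

**Condition 3.4** *All $\lambda_i^n$ lie in $[a,b]$, where $0<a<b<1/\alpha$ and $\alpha:=\max_i\alpha_i$.*

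**Condition 3.5** *All $\gamma_i^n$ lie in $[\varepsilon,1/2]$, where $0<\varepsilon\le1/2$.*

These are the conditions of [4], except that we omit the word "maximal" from the first one. Maximality is automatic for such mappings, and we never use it.

**Theorem 3.6** *Under Conditions 3.2–3.5, Algorithm 3.1 is well defined, $F$ has a unique point $P_F(x^1)$ nearest to $x^1$, and the sequences $\{x^n\}$, $\{y_i^n\}$ and $\{z_i^n\}$, $i=1,\dots,N$, all converge strongly to this point.*

**Proof.** By Claim 2.3, the $A_i$ are single-valued, so $u_i^n=A_i(x^n)$ and $v_i^n=A_i(y_i^n)$. The sets $C_i^n$ and $W^n$ are given by the inequalities $c_i^n\le0$ and $w^n\le0$ for the affine functions

$$c_i^n(s):=\langle x^n-z_i^n,s-x^n\rangle+\gamma_i^n\|x^n-z_i^n\|^2,\qquad w^n(s):=\langle x^1-x^n,s-x^n\rangle. \tag{3.2}$$

With $r_n:=\|x^n-x^1\|^2$, expanding the square gives

$$\|s-x^n\|^2=\|s-x^1\|^2-r_n+2w^n(s)\quad\text{for all } s\in\mathcal H. \tag{3.3}$$

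The theorem follows from the next four claims.

**Claim 3.7** *Whenever $x^n$ is defined,*

$$c_i^n(s)\le\lambda_i^n\langle A_i(y_i^n),s-y_i^n\rangle\quad\text{for all } s\in K_i,\ i=1,\dots,N. \tag{3.4}$$

**Proof.** We drop the indices $i$ and $n$. Apply (2.1) to the projection $z$ with test point $s$, and to the projection $y$ with test point $z$:

$$\langle x-z,s-z\rangle\le\lambda\langle v,s-z\rangle,\qquad \lambda\langle u,y-z\rangle\le\langle x-y,y-z\rangle. \tag{3.5}$$

Since $\lambda\|v-u\|\le\|x-y\|$, the second inequality gives

$$\lambda\langle v,y-z\rangle\le\langle x-y,y-z\rangle+\|x-y\|\,\|y-z\|\le\tfrac12\|(x-y)+(y-z)\|^2\le(1-\gamma)\|x-z\|^2.$$

Together with the first inequality, this yields

$$c(s)=\langle x-z,s-z\rangle-(1-\gamma)\|x-z\|^2\le\lambda\langle v,s-z\rangle-\lambda\langle v,y-z\rangle=\lambda\langle v,s-y\rangle.\quad■$$

**Claim 3.8** *For every $n$, the iterate $x^n$ is defined and $F\subseteq W^n$. The sequence $\{r_n\}$ has a finite limit $r$, and for each $i$ and each fixed $s\in\mathcal H$,*

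$$x^n-z_i^n\to0,\qquad x^n-y_i^n\to0,\qquad c_i^n(s)/\lambda_i^n\to0. \tag{3.6}$$

**Proof.** We have $F\subseteq W^1=\mathcal H$. Suppose that $x^n$ is defined and $F\subseteq W^n$. For $s\in F$, monotonicity and (1.1) give

$$\langle A_i(y_i^n),s-y_i^n\rangle\le\langle A_i(s),s-y_i^n\rangle\le0,$$

so $s\in C^n$ by (3.4). Hence the closed convex set $C^n\cap W^n$ contains $F\neq\emptyset$, and $x^{n+1}$ is defined. By (2.1), $C^n\cap W^n\subseteq W^{n+1}$, which completes the induction.

Taking $s\in F$ in (3.3) shows that $r_n\le\|s-x^1\|^2$. Taking $s=x^{n+1}\in W^n$ shows that

$$\|x^{n+1}-x^n\|^2\le r_{n+1}-r_n. \tag{3.7}$$

Thus $\{r_n\}$ is nondecreasing and convergent, and $x^{n+1}-x^n\to0$.

Since $P_{K_i}$ is nonexpansive, $\|y_i^n-z_i^n\|\le b\alpha\|x^n-y_i^n\|$. This gives the first inequality in

$$(1-b\alpha)\|x^n-y_i^n\|\le\|x^n-z_i^n\|\le\varepsilon^{-1}\|x^{n+1}-x^n\|,$$

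and the second follows from $c_i^n(x^{n+1})\le0$ and the Cauchy–Schwarz inequality. We obtain the first two limits in (3.6). The third follows from (3.2), because $\{x^n\}$ is bounded and $\lambda_i^n\ge a$. ■

**Claim 3.9** *The sequence $\{x^n\}$ is Cauchy.*

**Proof.** Use (3.4) at step $n$ with $s=y_i^m$ and at step $m$ with $s=y_i^n$. By monotonicity,

$$\frac{c_i^n(y_i^m)}{\lambda_i^n}+\frac{c_i^m(y_i^n)}{\lambda_i^m}\le\langle A_i(y_i^n)-A_i(y_i^m),\,y_i^m-y_i^n\rangle\le0. \tag{3.8}$$

Fix $n$ and let $m\to\infty$. By (3.6), the second fraction tends to zero, and so does $c_i^n(x^m)-c_i^n(y_i^m)=\langle x^n-z_i^n,x^m-y_i^m\rangle$. Therefore

$$\limsup_{m\to\infty}c_i^n(x^m)\le0\quad\text{for all } i\text{ and }n. \tag{3.9}$$

Claim 2.4, applied to $x^{n+1}=P_{C^n\cap W^n}(x^1)$, says that the function $w^{n+1}$ is a nonnegative linear combination of $w^n,c_1^n,\dots,c_N^n$. Since $w^1=0$, induction on $n$ and (3.9) give $\limsup_{m\to\infty}w^n(x^m)\le0$ for every $n$. Now (3.3) with $s=x^m$ yields

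$$\limsup_{m\to\infty}\|x^m-x^n\|^2\le r-r_n. \tag{3.10}$$

Given $\delta>0$, choose $n$ with $r-r_n<\delta^2$. Then all but finitely many iterates lie within $\delta$ of $x^n$, and so within $2\delta$ of one another. ■

**Claim 3.10** *The sequences $\{x^n\}$, $\{y_i^n\}$ and $\{z_i^n\}$ have a common limit $x^*$, which is the unique point of $F$ nearest to $x^1$.*

**Proof.** The common limit exists by Claim 3.9 and (3.6). It lies in each $K_i$ because $y_i^n\in K_i$. Divide (3.4) by $\lambda_i^n$ and let $n\to\infty$. By (3.6) and the continuity of $A_i$, we get $0\le\langle A_i(x^*),s-x^*\rangle$ for all $s\in K_i$. Thus $x^*\in F$.

If $s\in F$, then $w^n(s)\le0$ for all $n$, so (3.3) gives in the limit

$$\|x^*-x^1\|^2+\|s-x^*\|^2\le\|s-x^1\|^2.$$

Hence every other point of $F$ is strictly farther from $x^1$ than $x^*$ is. ■

Theorem 3.6 is proved. ■

**Remark 3.11** A reader who prefers weak compactness to Claim 2.4 can finish the proof of Claim 3.9 as follows. By (3.9), a weak accumulation point $q$ of $\{x^m\}$ lies in every $C^n$. It then lies in every $W^n$, since $W^1=\mathcal H$ and $C^n\cap W^n\subseteq W^{n+1}$. As $\|q-x^1\|^2\le r$, identity (3.3) gives $\|q-x^n\|^2\le r-r_n\to0$. Here too, convergence is established before the limit is known to be a solution.

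## 4 Applications

Results of the following kinds are known. We record that the same argument gives them without weak convergence.

### 4.1 The Convex Feasibility Problem

Let all $A_i=0$ and suppose that $\bigcap_iK_i\ne\emptyset$. Then $y_i^n=z_i^n=P_{K_i}(x^n)$, whatever the step sizes, and Algorithm 3.1 is a simultaneous method of Haugazeau type. Under Condition 3.5, its iterates converge strongly to the projection of $x^1$ onto $\bigcap_iK_i$.

### 4.2 The subgradient extragradient step

Following Censor, Gibali and Reich [3] (see also [9]), replace $K_i$ in the formula for $z_i^n$ by

$$T_i^n:=\{s\in\mathcal H:\langle x^n-\lambda_i^nu_i^n-y_i^n,\,s-y_i^n\rangle\le0\}.$$

By (2.1), $K_i\subseteq T_i^n$ and $y_i^n=P_{T_i^n}(x^n-\lambda_i^nu_i^n)$. Hence (3.5) and the bound $\|y_i^n-z_i^n\|\le b\alpha\|x^n-y_i^n\|$ remain valid. The formula for $z_i^n$ was used nowhere else, so Theorem 3.6 holds for this variant under the same four conditions.

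### 4.3 Problems without a common solution

Suppose that Conditions 3.2, 3.4 and 3.5 hold, but $F=\emptyset$. Then either some $C^n\cap W^n$ is empty or $\|x^n-x^1\|\to\infty$ (compare [1, 2]). Indeed, if all the iterates are defined, then $\{r_n\}$ is nondecreasing by (3.7). If it were bounded, the argument from (3.7) onward would produce a point of $F$.
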